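# The Lions-Mercier Algorithm Tolerates Parameter Fluctuations of Order $k^{-1/2}$ in Finite Dimension, and This Order Is Sharp from Dimension Three On

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose the Lions-Mercier (Douglas-Rachford) algorithm is applied to two maximal monotone operators on $\mathbb R^d$ whose sum has a zero, with a parameter $\lambda_k$ that fluctuates about some $\lambda>0$. We prove that the iterates converge whenever $|\lambda_k-\lambda|=O(k^{-1/2})$. For $d\ge3$, every nonincreasing bound that is not $O(k^{-1/2})$ admits a nonconvergent example. If one asks only that the residuals vanish, or if the primal-dual solution is unique, the critical size becomes $\sqrt{(\log k)/k}$, up to a constant factor, in each fixed dimension $d\ge4$. In the plane the critical size is $k^{-1/3}$, again up to a constant factor. All our examples are convex programs, so the same limits govern the penalty of the alternating direction method. The convergence proofs treat the method as the proximal point algorithm, with relative errors, applied to Eckstein's splitting operator.

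## 1. *Introduction*

Eckstein [2] identified the splitting algorithm of Lions and Mercier [5] with the proximal point algorithm for an auxiliary operator $S_{\lambda,A,B}$. He closed by asking whether convergence survives when $\lambda$ changes between iterations. This report determines how large the fluctuations may be in finite dimension.

The published guarantees known to us rest on summability. Lorenz and Tran-Dinh [6] prove weak convergence when the $\lambda_k$ lie in a compact subset of $(0,\infty)$ and $\sum|\lambda_{k+1}-\lambda_k|<\infty$. Atenas, Bauschke, Dao and Tam [1] reach the same condition in a wider framework. Related hypotheses appear in [3] and [4]. For the proximal point algorithm itself, Rockafellar [8] admits summable relative errors, while Solodov and Svaiter [9] admit constant ones after adding a correction step. None of these results covers $\lambda_k=\lambda(1+(-1)^k/\sqrt{k+2})$, whose deviations are not even square summable.

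We bound the size of $|\lambda_k-\lambda|$ and leave its pattern arbitrary. For solvable problems in $\mathbb R^d$ we obtain three apparently new facts.

- For $d\ge3$, a nonincreasing bound guarantees convergence for all problems if and only if it is $O(k^{-1/2})$ (Propositions 2 and 6).
- A small multiple of $\sqrt{(\log k)/(dk)}$ guarantees vanishing residuals, and convergence when the primal-dual solution is unique. For $d\ge4$, a large multiple of $\sqrt{(\log k)/k}$ guarantees neither (Propositions 3 and 7).
- For $d=2$, a small multiple of $k^{-1/3}$ guarantees convergence, and a large multiple does not (Propositions 4 and 5).

Sharpness refers to the bounds, not to individual sequences. For instance, a slowly convergent monotone sequence is covered by [6] but not by our results.

## 2. *Foundations*

We identify operators with their graphs. Let $A,B$ be maximal monotone on $\mathbb R^d$, and let $\lambda_k>0$. From $(u_0,b_0)\in B$, the algorithm finds the unique pairs satisfying

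$$(v_k,a_k)\in A,\qquad v_k+\lambda_ka_k=u_k-\lambda_kb_k, \tag{1}$$

$$(u_{k+1},b_{k+1})\in B,\qquad u_{k+1}+\lambda_kb_{k+1}=v_k+\lambda_kb_k. \tag{2}$$

This is the iteration of [2, section 5] with a varying parameter, as in [6]. A *solution* is a pair $(u,b)\in B$ with $(u,-b)\in A$. The *residual* is $u_k-v_k=\lambda_k(a_k+b_k)$. By rescaling $A$ and $B$, we take the reference value $\lambda$ to be $1$.

The alternating direction method for minimizing $f(x)+g(Mx)$ is a special case, provided its subproblems attain their minima. One takes $A=\partial[f^*\circ(-M^{\mathsf T})]$ and $B=\partial g^*$. Then $u_k$ is the multiplier, $\lambda_k$ is the penalty, and $d$ is the number of rows of $M$; the calculation in [2, section 8] applies to each step separately. Every pair of subdifferentials of closed proper convex functions arises in this way, with $M=-I$.

We use the following facts from [2, Propositions 3-5]. The operator $S=S_{1,A,B}$ is maximal monotone. Its resolvent $G=(I+S)^{-1}$ performs one step of (1)-(2) with parameter $1$ on the variable $z=u+b$, and its fixed points correspond to the solutions. Moreover, $(u,b)\mapsto u+b$ is a homeomorphism of $B$ onto $\mathbb R^d$. Put

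$$z_k=u_k+b_k,\qquad s_k=z_k-Gz_k .$$

**Lemma 1.** If $|\lambda_k-1|\le\epsilon\le\frac12$, then $\|a_k+b_k\|\le2\|s_k\|$ and $\|z_{k+1}-Gz_k\|\le4\epsilon\|s_k\|$.

**Proof.** Let $(\bar v,\bar a)\in A$ satisfy $\bar v+\bar a=u_k-b_k$. Then $Gz_k=\bar v+b_k$ and $s_k=\bar a+b_k$. From (1),

$$(v_k-\bar v)+(a_k-\bar a)=(1-\lambda_k)(a_k+b_k).$$

By monotonicity of $A$, each term on the left has norm at most $\epsilon\|a_k+b_k\|$. This gives the first claim. Next,

$$(u_{k+1}-u_k)+\lambda_k(b_{k+1}-b_k)=-\lambda_k(a_k+b_k),$$

so monotonicity of $B$ gives $\|b_{k+1}-b_k\|\le\|a_k+b_k\|$. The second claim now follows from

$$z_{k+1}-Gz_k=(v_k-\bar v)+(1-\lambda_k)(b_{k+1}-b_k).\qquad ■$$

From here on, $X\lesssim Y$ and $O(\cdot)$ involve absolute constants unless we say otherwise, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.

## 3. *Relative Errors in the Proximal Point Algorithm*

Lemma 1 leads us to study sequences with

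$$z_{k+1}=z_k-s_k+e_k,\qquad s_k=z_k-Gz_k,\qquad \|e_k\|\le\delta_k\|s_k\|. \tag{3}$$

Here $G$ may be any resolvent on $\mathbb R^d$ with a fixed point, which we translate to the origin. Since $I-G$ is firmly nonexpansive,

$$\langle z_j-z_k,s_j-s_k\rangle\ge\|s_j-s_k\|^2,\qquad m_k:=\langle z_k,s_k\rangle\ge\|s_k\|^2. \tag{4}$$

In particular, $\|s_k\|\le\|z_k\|$ and $\|Gz_k\|^2\le\|z_k\|^2-m_k$. Using $2ab\le\frac12a^2+2b^2$, we obtain

$$\|z_{k+1}\|^2\le(1+3\delta_k^2)\|z_k\|^2-\tfrac12m_k. \tag{5}$$

The same device, applied to (4) with $j=k+1$, gives

$$\|s_{k+1}\|^2\le(1+2\delta_k^2)\|s_k\|^2-\tfrac12\|s_{k+1}-s_k\|^2. \tag{6}$$

These inequalities control the sequence for about $\delta_k^{-2}$ steps.

**Lemma 2.** Let $0<\delta\le1$, $N=\lceil\delta^{-2}\rceil$ and $k\ge3N$. Suppose $\delta_j\le2\delta$ and $\|z_j\|\le R$ for $k-3N\le j\le k$. Let $W=\{k-2N,\dots,k-1\}$. Then $\|s_k\|\lesssim\|s_j\|\lesssim\delta R$ for $j\in W$, and the averages over $j\in W$ satisfy

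$$\operatorname{avg}m_j\lesssim\delta^2R^2,\qquad \operatorname{avg}\|s_{j+1}-s_j\|\lesssim\delta^2R,\qquad \|\operatorname{avg}s_j\|\lesssim\delta^2R.$$

**Proof.** Over the $3N$ steps we have $\sum\delta_j^2\le24$, so (5) gives $\sum m_j\lesssim R^2$. By (4), one of the first $N$ indices has $\|s_j\|\lesssim\delta R$. By (6), $\|s_j\|$ can grow by at most an absolute factor within the interval, which proves the pointwise bounds. Summing (6) over $W$ gives $\sum\|s_{j+1}-s_j\|^2\lesssim\delta^2R^2$, and the Cauchy-Schwarz inequality bounds the second average. The third follows from $\sum_Ws_j=z_{k-2N}-z_k+\sum_We_j$. ■

The dimension enters through the next result. Its proof shows that long steps taken at widely separated times are nearly orthogonal, so that only a limited number of such times can occur. Write $R_k=\max\{1,\|z_0\|,\dots,\|z_k\|\}$.

**Proposition 1.** There is an absolute constant $C_0$ with the following property. Let $\Lambda\ge4$, and suppose (3) holds with $\delta_k=\Lambda/\sqrt k$ for $K/2\le k\le K'$, where $K'\ge K$ and $e^{C_0d\Lambda^2}\le\sqrt K/\Lambda$. Then

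$$\sum_{k=K}^{K'}\frac{\delta_k\|s_k\|}{R_k}\le C_0d\Lambda^2,\qquad R_{K'+1}\le e^{C_0d\Lambda^2}R_K.$$

**Proof.** The first inequality implies the second, because $R_{k+1}\le R_k+\delta_k\|s_k\|$. By induction on $K'$, we may therefore assume

$$R_{K'}\le R_K/\delta_K. \tag{7}$$

Lemma 2 applies at each $k\in[K,K']$ with $\delta=\delta_k$ and $R=R_k$, since $3N\le3k/8$. Hence

$$\alpha_k:=\frac{\|s_k\|}{\delta_kR_k}\lesssim1 .$$

The sum to be bounded is $\Lambda^2\sum\alpha_k/k$.

*Comparing two times.* Let $k<k'$ lie in $[K,K']$, and use primes for the quantities that Lemma 2 attaches to $k'$. Set $E=\delta'/\delta+\delta R'/R$. For $i\in W$ and $j\in W'$, (4) gives

$$\langle s_i,z_j\rangle\le m_i+m_j+R\|s_j\|.$$

The average of the left side over $W\times W'$ has absolute value $O(\delta^2RR')$. Since $|t|=2t_+-t$, it follows that

$$\operatorname{avg}|\langle s_i,z_j\rangle|\lesssim\delta^2R^2+\delta'^2R'^2+\delta'RR'+\delta^2RR'\lesssim\delta RR'E.$$

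Suppose $E\le1$, and let $\tau=\lceil\sqrt E/\delta'\rceil$. Then $\tau\le N'$, and $\tau\asymp\sqrt E/\delta'$ because $E\ge\delta'$. For $j$ in the later half of $W'$,

$$\Big\|s_j-\frac{z_{j-\tau}-z_j}{\tau}\Big\|\le\sum_{l=j-\tau}^{j-1}\|s_{l+1}-s_l\|+\max_{l\in W'}\|e_l\|.$$

The right side has average $O(\tau\delta'^2R')$. Averaging over the later halves of $W$ and $W'$, we find

$$\operatorname{avg}|\langle s_i,s_j\rangle|\lesssim\delta RR'E/\tau+\delta R\,\tau\delta'^2R'\lesssim\delta\delta'RR'\sqrt E.$$

When $E>1$, this final bound is immediate from Lemma 2.

For each $k$ with $\alpha_k>0$, choose $i$ uniformly and independently from the later half of its window, and put $\sigma_k=s_i/\|s_i\|$. By (7), $\delta R'/R\le\sqrt{K/k}$. Since $\|s_i\|\gtrsim\|s_k\|$, we have shown that

$$\mathbb E|\langle\sigma_k,\sigma_{k'}\rangle|\lesssim\frac{(k/k')^{1/4}+(K/k)^{1/4}}{\alpha_k\alpha_{k'}}. \tag{8}$$

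*Counting.* Let $n=2d$, $Q\ge16$ and $t>0$. Suppose $K=k_0<k_1<\dots<k_n\le K'$ satisfy $k_p\ge Qk_{p-1}$ and $\alpha_{k_p}\ge t$ for $1\le p\le n$. Summing (8) over these $n$ times gives

$$\mathbb E\sum_{p\ne q}|\langle\sigma_{k_p},\sigma_{k_q}\rangle|\lesssim n\,t^{-2}Q^{-1/4}.$$

The Gram matrix of these vectors has trace $n$ and rank at most $d$. The squares of its entries therefore sum to at least $n^2/d=2n$ (the Welch bound [11]), and the sum above is at least $n$. This is a contradiction if $Q=(C_1/t)^8$, where $C_1\ge2\max_k\alpha_k$ is a large absolute constant.

Choosing the $k_p$ greedily, we conclude that $\{k\in[K,K']:\alpha_k\ge t\}$ is covered by $2d$ intervals of the form $[k,Qk)$. Therefore

$$\sum_{k=K}^{K'}\frac{\alpha_k}k=\int_0^{C_1/2}\sum_{\alpha_k\ge t}\frac1k\,dt\le2d\int_0^{C_1/2}\Big(1+8\log\frac{C_1}t\Big)dt.$$

The last expression defines $C_0d$. ■

## 4. *Convergence in Finite Dimension*

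We now return to the splitting algorithm.

**Proposition 2.** If a solution exists and $\sup_k\sqrt k\,|\lambda_k-1|<\infty$, then $(u_k,b_k)$ converges to a solution.

**Proof.** By Lemma 1, there is a $\Lambda\ge4$ such that (3) holds with $\delta_k=\Lambda/\sqrt k$ for all large $k$. Fix a large $K$ and let $K'\to\infty$ in Proposition 1. Then $R_k$ is bounded and $\sum\|e_k\|<\infty$. The proximal point algorithm with summable errors converges to a zero whenever one exists [8, Theorem 1], so $z_k$ converges to a fixed point of $G$. ■

**Proposition 3.** There is an absolute constant $c>0$ such that, if a solution exists and

$$|\lambda_k-1|\le c\sqrt{\frac{\log k}{dk}}\qquad\text{for all large }k,$$

then the residuals tend to zero. If the solution is unique, $(u_k,b_k)$ converges to it.

**Proof.** Take $c=(512C_0)^{-1/2}$. For large $K$, apply Proposition 1 with $K'=K^2$ and $\Lambda^2=32c^2(\log K)/d$. Its hypothesis holds because $e^{C_0d\Lambda^2}=K^{1/16}$. Thus $R_{K^2}\le K^{1/16}R_K$. Iterating along $K,K^2,K^4,\dots$ gives $R_k\le R_Kk^{1/8}$ for $k\ge K$. By Lemma 2,

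$$\|s_k\|\lesssim R_Kk^{-3/8}\sqrt{\log k}\to0,$$

and Lemma 1 transfers this to the residuals.

Now suppose $0$ is the only fixed point, and let $\eta>0$. The function $\langle z-Gz,z\rangle/\|z\|$ has a positive minimum on the sphere $\|z\|=\eta$, and it is nondecreasing along rays by monotonicity. Hence $\|z-Gz\|$ is bounded away from zero for $\|z\|\ge\eta$. It follows that $z_k\to0$. ■

## 5. *Convergence in the Plane*

The plane tolerates much larger fluctuations. A planar sequence can escape only along a tight spiral, and monotonicity prevents the spiral from slowing down quickly.

**Proposition 4.** There is an absolute constant $c>0$ such that, if $d=2$, a solution exists, and $|\lambda_k-1|\le ck^{-1/3}$ for all large $k$, then $(u_k,b_k)$ converges to a solution.

**Proof.** We have (3) with $\delta_k=4ck^{-1/3}$ for large $k$. Suppose first that $\{z_k\}$ is unbounded, so that $s_k\ne0$ for large $k$. In complex notation, write

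$$s_k=(\mu_k+i\omega_k)z_k,\qquad\theta_k=|\mu_k+i\omega_k|.$$

We call $\theta_k$ the *length* of step $k$. By (4), $\theta_k^2\le\mu_k$, and

$$\log|z_{k+1}/z_k|\le\delta_k\theta_k-\mu_k/2\le\delta_k^2/2.$$

Let $k_n$ be the first index with $|z_k|\ge2^n$. Let $I_n$ be the longest interval of indices ending at $k_{n+1}-1$ on which $|z_k|\ge2^n$. Take $n$ large and put $\delta=\delta_{k_n}$. The radius nearly doubles across $I_n$, so

$$\sum_{k\in I_n}(\delta\theta_k-\mu_k/2)\ge\tfrac12,\qquad k_{n+1}-k_n\ge\delta^{-2}. \tag{9}$$

*Flat steps.* Put $\gamma=K\delta$, where $K$ is a large absolute constant chosen below. Call step $k$ *flat* (at level $n$) if $\mu_k\le\gamma\theta_k$. By (9), $I_n$ has total length at least $1/(2\delta)$, and nonflat steps make up a fraction at most $2/K$ of it.

Put $p_k=Gz_k$, so that $(p_k,s_k)\in S$. A flat step satisfies

$$\theta_k\le\gamma,\qquad|\omega_k|=(1+O(\gamma))\theta_k,\qquad s_k=(i\omega_k+O(\gamma\theta_k))p_k.$$

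For flat $j,k\in I_n\cup I_{n+1}$, monotonicity of $S$ therefore gives

$$(\omega_j-\omega_k)\sin(\arg p_k-\arg p_j)\lesssim\gamma(\theta_j+\theta_k)\,2^{-n}|p_j-p_k|. \tag{10}$$

Within $I_n$, the quantity $\log(z_{l+1}/z_l)$ is always $O(\theta_l)$, and it equals $-i\omega_l+O(\gamma\theta_l)$ for flat $l$. Let $j<k$ be flat steps of $I_n$, and let $\ell$ and $\nu$ be the flat and nonflat lengths of $(j,k]$. Then, for a suitable branch,

$$\log(p_k/p_j)=-i\sum_{l\in(j,k]\text{ flat}}\omega_l+O(\nu+\gamma\ell+\gamma\theta_j). \tag{11}$$

*A complete turn.* List the flat steps of $I_n$ in order, and divide the list into maximal *runs* on which $\omega_k$ has one sign. Call a consecutive part of a run a *turn* if its length lies in $[7,8]$ and the nonflat steps interspersed with it have total length at most $c_1$. We fix the absolute constant $c_1$ so small that, by (11), the points $p_k$ of a turn come within angle $1/10$ of every direction.

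We claim that a turn exists. Consider a run other than the first, and let $j$ end the preceding run. Let $\ell$ be the length of the run, and $\nu$ the nonflat length between $j$ and its end. Let $k$ be the first step of the run at which the accumulated flat length reaches $1$, or its last step if there is none. Call that accumulated length $\ell'$. Since $\omega_j$ and $\omega_k$ have opposite signs, (10) and (11) give $\sin\ell'\lesssim\nu+\gamma\ell'+\gamma\theta_j$. Hence

$$\min(\ell,1)\lesssim\nu+\gamma\theta_j.$$

If there is no turn, any run with $\ell\ge8$ is interspersed with nonflat length at least $c_1\lfloor\ell/8\rfloor$. Summing over all runs, the total flat and nonflat lengths satisfy

$$\ell_{\rm tot}\lesssim\nu_{\rm tot}+\gamma\ell_{\rm tot}+1.$$

If $K$ is large enough and $\delta$ is small, the total length of $I_n$ is then $O(1)$. This contradicts the lower bound $1/(2\delta)$ and proves the claim.

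*Boundedness.* Take any flat $j,k\in I_n\cup I_{n+1}$. Using three intermediate points of the turn, we can pass from $p_j$ to $p_k$ with every angular increment in $[\pi/6,5\pi/6]$. We can return from $p_k$ to $p_j$ in the same way. Apply (10) around this closed chain. All its values of $\omega$ then agree to within $O(\gamma)$ times its largest value of $\theta$, and so $\theta_j=(1+O(\gamma))\theta_k$.

For each large $n$, let $t_n$ be the length of some step of $I_n$ that is flat at level $n$. Flatness at level $n+1$ implies flatness at level $n$. Using (9) as well, we have, for an absolute constant $C$,

$$t_{n+1}\ge\frac{t_n}{1+C\delta},\qquad\frac{k_{n+1}}{k_n}\ge1+\frac{\delta}{(4c)^3}.$$

If $(4c)^{-3}>6C$, then $t_nk_n^{1/6}$ is eventually nondecreasing. This contradicts $t_n\le\gamma=4cKk_n^{-1/3}$. Thus $\{z_k\}$ is bounded.

*Convergence.* Lemma 2 now gives $s_k\to0$. The cluster points therefore form a connected subset of the convex set $F$ of fixed points.

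If $F$ contains a disc of radius $\eta$, put the origin at its center. Then $m_k\ge\eta|s_k|$, so $|z_{k+1}|^2\le|z_k|^2-\eta|s_k|/2$ for large $k$. The sequence has finite length and converges.

Otherwise $F$ lies in a line. If the sequence does not converge, we may take $0$ to be a cluster point with $[-2\eta,2\eta]\subseteq F$. For $|z_k|\le\eta$, firm nonexpansiveness at the fixed points $\operatorname{Re}z_k\pm\eta$ gives

$$\operatorname{Im}s_k\,\operatorname{Im}z_k\ge|s_k|^2+\eta|\operatorname{Re}s_k|.$$

Thus $|\operatorname{Re}s_k|\le|\operatorname{Im}s_k|\le|\operatorname{Im}z_k|$, and for large $k$,

$$|\operatorname{Im}z_{k+1}|\le|\operatorname{Im}z_k|-|s_k|/2.$$

From a late iterate with $|z_k|<\eta/5$, the remaining path has length at most $4|z_k|$ and stays in the disc $|z|\le\eta$. So the sequence converges in this case too. ■

## 6. *Saddle Functions and Resonance*

We turn to examples. All of them have the following form, in which $B$ is the normal cone operator of a subspace, as in Spingarn's method [10].

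**Lemma 3.** Let $X\subseteq\mathbb R^p$ be nonempty, closed and convex. Let $L(x,y)$ be $C^1$, convex in $x\in X$ and concave in $y\in\mathbb R^q$. There is a closed proper convex $f$ on $\mathbb R^{p+q}$ such that, for $A=\partial f$ and $B=N_{\mathbb R^p\times\{0\}}$, the iterates are $u_k=(x_k,0)$ and $b_k=(0,y_k)$, where

$$\begin{aligned}x_{k+1}&\in x_k-\lambda_k\big[\nabla_xL(x_{k+1},y_{k+1})+N_X(x_{k+1})\big],\\ y_{k+1}&=y_k+\lambda_k^{-1}\nabla_yL(x_{k+1},y_{k+1}).\end{aligned} \tag{12}$$

The solutions correspond to the saddle points of $L$. If $|\lambda_k-1|\le\frac12$, the norm of the step in (12) is at most $2\|\nabla L(x_k,y_k)\|$, and at most twice the norm of the residual.

**Proof.** Put $f(x,v)=\sup_y\{L(x,y)-\langle y,v\rangle\}$ for $x\in X$, and $f=+\infty$ elsewhere. By partial conjugacy [7, section 37], $(a,-y)\in\partial f(x,v)$ exactly when $a\in\nabla_xL(x,y)+N_X(x)$ and $v=\nabla_yL(x,y)$. This identifies the solutions, and substitution in (1)-(2) gives (12). The residual is $(x_k-x_{k+1},\lambda_k(y_k-y_{k+1}))$.

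The operator $T=(\nabla_xL+N_X,-\nabla_yL)$ is monotone. Applied at consecutive iterates, with $\Delta=(\Delta x,\Delta y)$ their difference, it gives

$$\lambda_k^{-1}\|\Delta x\|^2+\lambda_k\|\Delta y\|^2\le\|\nabla L(x_k,y_k)\|\,\|\Delta\|.\qquad ■$$

For $L=\theta xy$, the iteration is a slow, lightly damped rotation. Varying the parameter at twice the rotation frequency amplifies it, by the classical mechanism of parametric resonance. Write $\zeta=x+iy=re^{i\varphi}$.

**Lemma 4.** For each $\Gamma\ge1$ there is a $\kappa\ge2$ such that the following holds for all small $\theta>0$. Let $\zeta\ne0$, and choose

$$\lambda=1-\kappa\theta\sin2\varphi. \tag{13}$$

Suppose $x^+=x-\lambda p$ and $y^+=y+q/\lambda$, where $\|(p,q)-\theta(y^+,x^+)\|\le\Gamma\theta^2r$. Then

$$V(\zeta^+)\ge V(\zeta)+\theta^2,\qquad\text{where } V(\zeta)=\log r+\tfrac18\kappa\theta\sin4\varphi.$$

**Proof.** Put $\epsilon=\kappa\theta$ and require $\kappa^2\theta\le1$, so that $\epsilon^2\le\theta$ and $\epsilon\le\frac12$. With constants depending only on $\Gamma$,

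$$\frac{\zeta^+-\zeta}{\zeta}=i\theta+i\theta\epsilon\,e^{-2i\varphi}\sin2\varphi+O(\theta^2).$$

Thus $\log r$ changes by $\theta\epsilon\sin^22\varphi+O(\theta^2)$, and $\varphi$ changes by $\theta+O(\theta\epsilon)$. Since $\sin^22\varphi+\frac12\cos4\varphi=\frac12$, the change in $V$ is $\frac12\kappa\theta^2+O(\theta^2)$. It suffices to take $\kappa$ large. ■

We call a step with parameter (13) a *pumping step at frequency* $\theta$. Because $|V-\log r|\le1/16$, a succession of steps covered by Lemma 4 never takes $r$ below $e^{-1/8}$ times its initial value.

We also need to make the frequency depend on the scale. Fix a smooth, compactly supported $g$ with $g(t)=t$ on $[-1,1]$. Define $h$ by $h(0)=h'(0)=0$ and $h''=(\max|g|)\,|g''|$, and put

$$\Phi^\pm(x,y)=\pm g(x)g(y)+h(x)-h(y),\qquad H(x,y)=\sqrt{1+x^2}-\sqrt{1+y^2}.$$

For each of these functions $F$, let $F_\rho(\zeta)=\rho^2F(\zeta/\rho)$. Then $F_\rho$ is $C^2$ and convex-concave, with Hessian $O(1)$ and gradient $O(\min(r,\rho))$. Furthermore, $\Phi^\pm_\rho=\pm xy$ on $[-\rho,\rho]^2$.

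**Proposition 5.** There are a convex problem with $d=2$ and a unique solution, a starting point, and parameters with $|\lambda_k-1|\lesssim k^{-1/3}$, for which the iterates and residuals tend to infinity in norm.

**Proof.** For a large $n_0$, let

$$L=\sum_{j\ge n_0}\frac{\Phi^+_{2^j}}{j(j+1)}.$$

Near the origin $L=xy/n_0$. Since the saddle points form a convex set, the origin is the only one. For $n\ge n_0$ and $2^{n-4}\le r\le2^n$, the terms with $j\ge n$ sum to $xy/n$, so

$$\nabla L=\frac{(y,x)}n+O\Big(\sum_{j<n}\frac{2^j}{j^2}\Big)=\frac{(y,x)}n+O\Big(\frac r{n^2}\Big).$$

Start at radius $2^{n_0-2}$. In stage $n=n_0,n_0+1,\dots$, pump at frequency $1/n$ until $r\ge2^{n-1}$. By Lemmas 3 and 4, the iterates stay in the stated annulus and the stage takes $O(n^2)$ steps. Hence $k\lesssim n^3$ during stage $n$, and $|\lambda_k-1|\le\kappa/n\lesssim k^{-1/3}$. The residual norms in that stage are $\gtrsim2^n/n$. ■

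Any of our examples extends to higher dimensions by adding coordinates on which $A=I$ and $B=0$.

## 7. *Nonconvergence in Dimension Three*

In the next example the solutions form a segment. Ever smaller oscillations about the segment push the iterates along it, in alternating directions.

**Proposition 6.** Let $\epsilon_k>0$ be nonincreasing, with $\sup_k\sqrt k\,\epsilon_k=\infty$. There are a solvable convex problem with $d=3$, a starting point, and parameters $\lambda_k\to1$ with $|\lambda_k-1|\le\epsilon_k$, for which $\{u_k\}$ is bounded but does not converge.

**Proof.** Let $\theta_0$ be a small absolute constant. Take positive numbers $\theta_{i+1}\le\theta_i^2$, to be specified at the end, and put $\rho_0=\frac18$ and $\rho_{i+1}=\theta_i\rho_i$. The convex variables are $(x,w)\in\mathbb R\times[-1,1]$, and the concave variable is $y\in\mathbb R$. With $\psi_i(t)=(|t|-\rho_{i+1})_+^2$, define

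$$L=\sum_{i\ge1}\Big\{\theta_i\big[xy+\Phi^-_{\rho_{i+1}}(x,y)\big]+\theta_i^2\Big[\frac{\psi_i(x)}{2+(-1)^iw}-(2+(-1)^iw)\psi_i(y)\Big]\Big\}.$$

The series converges locally in $C^1$. Each term is convex-concave, because $s^2/t$ is jointly convex, and increasing in $s$, for $s\ge0$ and $t>0$. The $i$th term vanishes when $|x|,|y|\le\rho_{i+1}$. In particular, every point with $x=y=0$ is a saddle point.

Keep the notation $\zeta=x+iy$ and $r=|\zeta|$. For $r\le\rho_i$, the terms before the $i$th vanish and the later ones are negligible:

$$\nabla_{x,y}L=\theta_i(y,x)+O(\theta_i^2\rho_i),\qquad\partial_wL=O(\theta_i^2\rho_i^2). \tag{14}$$

If also $r\ge\rho_i/8$, then $\psi_i(x)+\psi_i(y)\asymp\rho_i^2$, so

$$-(-1)^i\partial_wL\asymp\theta_i^2\rho_i^2. \tag{15}$$

Start with $r=\rho_0/2$ and $w=0$. Stage $i\ge1$ will begin with $\rho_{i-1}/4\le r\le\rho_{i-1}$ and $-\frac12\le(-1)^iw\le0$. It has two phases.

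*Descent.* Use $\lambda_k=1$ until $r\le\rho_i/2$. These are resolvent steps for $T$, so each lowers the squared distance to every saddle point by at least its own squared norm. Thus $w$ moves by at most $\rho_{i-1}\le\frac18$, and the squared norms of the steps sum to at most $\rho_{i-1}^2$.

Consider a point with $r>\rho_i/2$. Compare it with the point having the same $w$ and planar component $\zeta'=i\rho_i\zeta/(2r)$. By (14), the planar part of $T$ at the latter point is $\theta_i\rho_i\zeta/(2r)+O(\theta_i^2\rho_i)$. Since $\zeta'\perp\zeta$ and $|\zeta-\zeta'|\le\sqrt2\,r$, monotonicity gives $\|\nabla L\|\ge\theta_i\rho_i/4$ at the former point.

Every step of the descent but the last therefore has norm at least $\theta_i\rho_i/4$, and the phase takes $O((\theta_i\rho_i)^{-2})$ steps. Its last step has norm $O(\theta_i\rho_i)$ by (14), so it ends with $r\ge\rho_i/3$.

*Transport.* Pump at frequency $\theta_i$ whenever $r\le\rho_i/2$, and otherwise use $\lambda_k=1$. Stop when $(-1)^iw\ge\frac14$.

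All these steps have norm $O(\theta_i\rho_i)$. A step with $\lambda_k=1$ cannot increase $r$, which is the distance to the segment $x=y=0$. Each succession of pumping steps begins with $r\ge\rho_i/3$. Lemma 4, with an absolute $\Gamma$ supplied by (14), then keeps $r\ge\rho_i/4$. So $\rho_i/4\le r\le\rho_i$ throughout.

By (15), every step increases $(-1)^iw$ by an amount $\asymp\theta_i^2\rho_i^2$. The phase ends after $O((\theta_i\rho_i)^{-2})$ steps, with $\frac14\le(-1)^iw\le\frac12$, as the next stage requires. The coordinate $w$ of $u_k$ thus oscillates forever.

It remains to choose the frequencies. Stage $i$ is complete by time $C(\theta_i\rho_i)^{-2}$, where $C$ is absolute and independent of the later choices. Moreover, $\rho_i$ depends only on $\theta_0,\dots,\theta_{i-1}$. By hypothesis, there are arbitrarily large $K$ with $\sqrt K\epsilon_K\ge\kappa\sqrt C/\rho_i$. Choose one so large that

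$$\theta_i:=\frac{\sqrt C}{\rho_i\sqrt K}\le\theta_{i-1}^2.$$

Throughout stage $i$ we then have $k\le K$, and hence $|\lambda_k-1|\le\kappa\theta_i\le\epsilon_K\le\epsilon_k$. ■

## 8. *Divergence in Dimension Four*

With two planes available, an oscillation in one can start a slower oscillation in the other. This avoids the obstruction of section 5 and attains the order in Proposition 3.

**Proposition 7.** There are a convex problem with $d=4$ and a unique solution, a starting point, and parameters with $|\lambda_k-1|\lesssim\sqrt{(\log k)/k}$ for $k\ge2$, for which the iterates and residuals tend to infinity in norm.

**Proof.** Let $\kappa$ be given by Lemma 4 for $\Gamma=1$. For a sufficiently small $\theta_0$, put $\rho_0=1$ and, for $i\ge1$,

$$\theta_i=\theta_0(16\kappa)^{-i},\qquad\rho_i=\theta_i^{-10}\rho_{i-1},\qquad\sigma_i=\theta_{i-1}^7\rho_{i-1}.$$

A point $Z\in\mathbb R^4$ consists of two planar components, each with one convex and one concave variable. Write $\zeta^{(i)}$ for the component numbered $i$ modulo $2$, and define

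$$L^\circ=\sum_{i\ge0}\Big\{(\theta_i-\theta_{i+2})\Phi^+_{\rho_i}(\zeta^{(i)})+\theta_i^3\big[H_{\rho_i}(\zeta^{(0)})+H_{\rho_i}(\zeta^{(1)})\big]\Big\}.$$

This function is $C^2$ and convex-concave, with Hessian $O(\theta_0)$. The iteration (12) for $L^\circ$ acts on the two planes separately. By Lemma 3, it moves each component by $O(\theta_0)$ times its radius.

Let $i\ge1$, and suppose $r=|\zeta^{(i)}|$ lies in $[\sigma_i/4,\rho_i]$. In this plane, the $\Phi^+$ terms with index at least $i$ sum to $\theta_ixy$. The $H$ terms with index at least $i-1$ have gradient $O(\theta_{i-1}^3r)$. Any remaining terms have gradient $O(\rho_{i-2})$, and $\rho_{i-2}=\theta_{i-1}^3\sigma_i$. For small $\theta_0$, therefore,

$$\|\nabla_{\zeta^{(i)}}L^\circ-\theta_i(y,x)\|\le\tfrac12\theta_i^2r. \tag{16}$$

So in this annulus, Lemma 4 applies to pumping at frequency $\theta_i$.

Pumping the other plane at frequency $\theta_{i+1}$ has the opposite effect on $\zeta^{(i)}$, since then $|\lambda-1|\le\theta_i/16$. To see this, let $\Delta$ be the step in $\zeta^{(i)}$ and $\zeta^+$ its endpoint, of radius $r^+$. Monotonicity with respect to the origin gives $\langle\Delta,\zeta^+\rangle\le2|\lambda-1|\,|\Delta|\,r^+$. If $\zeta^+$ lies in the annulus, (16) gives $|\Delta|\ge\theta_ir^+/2$. Hence

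$$(r^+)^2-r^2=2\langle\Delta,\zeta^+\rangle-|\Delta|^2\le-\tfrac18\theta_i^2(r^+)^2. \tag{17}$$

*The sequence.* Start from $\zeta^{(1)}=(\sigma_1,0)$ and $\zeta^{(0)}=0$. In stage $i\ge1$, follow (12) for $L^\circ$, pumping $\zeta^{(i)}$ at frequency $\theta_i$, until $|\zeta^{(i)}|\ge\rho_i/2$. In the point produced by the last step, replace the other component by $(\sigma_{i+1},0)$. Call the modified point $P_i$, and begin the next stage there.

During stage $i$, Lemma 4 keeps $|\zeta^{(i)}|\ge\sigma_i/2$. The other component has radius at most $\frac34\rho_{i-1}$ until it is replaced. This is clear for $i=1$ and follows from (17) for $i\ge2$. Since $\rho_{i-1}\le\sigma_{i+1}$, the replacement moves the point by at most $2\sigma_{i+1}$.

Because $\rho_i/\sigma_i\le\theta_i^{-17}$, Lemma 4 shows that every time $k$ in stage $i$ satisfies $k\lesssim\theta_i^{-2}\log(1/\theta_i)$. For $k\ge2$ it follows that

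$$|\lambda_k-1|\le\kappa\theta_i\lesssim\sqrt{(\log k)/k}.$$

*Isolation of $P_i$.* Every other point of the sequence is at distance at least $\theta_i^3\rho_i$ from $P_i$:

- Points of earlier stages have norm $O(\rho_{i-1})$.
- At earlier points of stage $i$, the value $V(\zeta^{(i)})$ is smaller by at least $\theta_i^2$, while $V$ has gradient $O(1/\rho_i)$ near $P_i$.
- Strictly between $P_i$ and $P_{i+1}$, inequality (17) keeps $|\zeta^{(i)}|$ below its value at $P_i$ by an amount $\gtrsim\theta_i^2\rho_i$.
- From $P_{i+1}$ on, all points have norm at least $\sigma_{i+2}/2=\theta_{i+1}^{-3}\rho_i/2$.

*Correction of $L^\circ$.* The sequence satisfies (12) except in the steps that end at the points $P_i$. As $\nabla L^\circ$ is Lipschitz, such a step becomes exact if we alter the gradient at $P_i$ by a suitable vector $g_i=O(\sigma_{i+1})$. Let $\chi$ be smooth, supported in the open unit ball, and equal to $1$ near $0$. Put

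$$L(Z)=L^\circ(Z)+\sum_{i\ge1}\langle g_i,Z-P_i\rangle\,\chi\Big(\frac{Z-P_i}{\theta_i^3\rho_i}\Big).$$

The added terms have disjoint supports, and the $i$th has Hessian $O(\sigma_{i+1}/(\theta_i^3\rho_i))=O(\theta_i^4)$. Its support lies in $[-\rho_i,\rho_i]^4$, where the $H_{\rho_i}$ terms provide strong convexity and concavity of modulus $\gtrsim\theta_i^3$. Thus $L$ is convex-concave. It is strongly so near the origin, where its gradient vanishes, so the origin is its only saddle point.

By the isolation property, no other step is affected, and the sequence is exactly the iteration (12) for $L$. In stage $i$ the iterates have norm at least $\sigma_i/2$, and the residuals have norm $\gtrsim\theta_i\sigma_i$. Both bounds tend to infinity. ■

## 9. *Conclusion*

A fluctuating Lions-Mercier parameter acts as a relative error in the proximal point algorithm for one fixed splitting operator. In finite dimension, this observation leads to the following critical sizes for $|\lambda_k-\lambda|$ on solvable problems. They are the same for general maximal monotone operators and for the alternating direction method.

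| Dimension | Property required | Critical size | Sense in which it is sharp |
|---|---|---|---|
| $d=2$ | Convergence, or vanishing residuals | $k^{-1/3}$ | Up to an absolute constant |
| $d\ge3$ | Convergence | $O(k^{-1/2})$ | Necessary and sufficient among nonincreasing bounds |
| $d\ge4$ | Vanishing residuals, or convergence to a unique solution | $\sqrt{(\log k)/k}$ | Up to a factor $O(\sqrt d)$ |

Two questions remain. We do not know whether the factor $d^{-1/2}$ in Proposition 3 is needed. For vanishing residuals in dimension three, our results place the critical size only between $\sqrt{(\log k)/k}$ and $k^{-1/3}$.
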